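# Minimum Energy for Distributed State Estimation over MIMO Fading Networks: Partition Bounds and Their Exact Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much transmit energy a sensor network needs to estimate a linear Gaussian plant at every node over Gaussian multiple-input multiple-output (MIMO) fading channels, without free channel state information (CSI) or noiseless feedback. The goal is a bounded $p$th error moment for a noisy, possibly unstable plant, or a prescribed decay rate for a noise-free plant. Energy is a long-run expected average and includes pilots. The nodes share randomness and may use any finite number of slots per sample.

The *surplus* of a node set is the energy it receives, measured in nats, minus the entropy of the modes it cannot observe. We show that accuracy is governed by one inequality for each partition of the network: the surpluses must add up to $p$ times the growth exponent of the fastest mode that some part cannot observe. In strict form, these inequalities and a vertex-cut condition are sufficient on every connected graph. They are necessary under scheduled access, and necessary within an energy factor $5/4$ for all causal estimators.

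On trees, this determines the energy region exactly under scheduled access and within 1 dB in general. The result is exact for all causal estimators when the sensing is modal and the nodes observing each mode form a subtree. For a scalar plant and one remote node, mean-square estimation needs exactly three times the total energy given by the entropy bound.

## 1. Introduction

In distributed state estimation, each sensor sees part of a dynamical system and must learn the rest from its neighbors. Over a wireless network, every message costs energy. So do the pilots that reveal the channel and the acknowledgments that reveal a decoding error. A basic design question is how much energy the task requires when all of these are counted.

Yu et al. (2026) studied a network in which neighboring signals superpose over MIMO fading channels and each receiver has only a noisy estimate of its channel sum. For a stable plant, their linear estimator makes the *mean* error decay at a prescribed rate $d^k$ at every finite signal-to-noise ratio (SNR). The prescribed rate for the mean-square error (MSE) is obtained in the limit of infinite SNR and array size. At finite SNR, their analysis gives an MSE floor due to receiver noise, even without process noise. This leaves open what resources the task itself requires.

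For a single link, Sahai and Mitter (2006) showed that moment stability depends on anytime reliability as well as rate. Exact power conditions are known for linear codes over Gaussian channels with noiseless feedback (Han et al., 2023; Jin et al., 2026). Gattami (2015) considered a scalar plant with noisy feedback. Kim et al. (2011) proved that noisy active feedback permits only a finite error exponent, and bounded that exponent. For noisy networks, Liu et al. (2023) gave a sufficient condition and a necessary condition for bounded error. Li et al. (2026) found the optimal MSE decay exponent to first order at high SNR, for fixed known gains and a noise-free plant. We know of no exact energy threshold for moment-bounded estimation in a fading network where every link is noisy and no channel knowledge is free.

We obtain such thresholds for the channel law of Yu et al. (2026), with the pilots made part of the design. Our results are the following.

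- **An estimator for every connected graph.** Theorem 1 shows that strict partition inequalities and a vertex-cut condition are sufficient. The estimator uses shared randomness, one transmit antenna, and no pilots. The same pulses carry data and test whether neighbors agree about the past.

- **A converse for all causal estimators.** Theorem 2 shows that the same inequalities are necessary for every bipartition. They are necessary for every partition under scheduled access, and within a factor $5/4$ otherwise. The converse allows arbitrary pilots, nonlinear codes, interaction, and over-the-air aggregation.

- **Exact limits.** Corollaries 1–4 identify cases where the bounds meet. For example, consider a tree in which each performance-limiting mode has one source node. Let $h$ be the total entropy of these modes and $a$ their largest growth exponent. Besides the usual rate conditions, the exact mean-square requirement, up to boundary points, is
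$$\tfrac12\rho N_r(E_i+E_j)\ge h+2a\qquad\text{on every edge }\{i,j\}.$$
Here $E_i$ is the energy of node $i$ per sample, $\rho$ is the SNR gain, and $N_r$ is the number of receive antennas.

Several tools are borrowed. Sparse pulses are the classical way to approach capacity per unit energy (Verdú, 1990). Vertex cuts appear as hypergraph cuts in Fawaz and Médard (2010). The data exchange uses random network coding (Ahlswede et al., 2000) for omniscience (Csiszár and Narayan, 2004). Rare high-energy retransmissions follow Kim et al. (2011), and the repair step is a zooming quantizer (Brockett and Liberzon, 2000). The converse is a change of measure related to that of Kim et al. (2011) and to the conditional independence testing of Tyagi and Watanabe (2015).

### 1.1. Notation

Logarithms are natural. The maximum norm of a vector is $|\cdot|$, and $\lfloor\cdot\rfloor$ acts entrywise. A subscript $S$ selects the blocks belonging to the nodes in $S$. Differential entropy is $\mathsf H$ and relative entropy is $\mathsf D$. The symbols $C$ and $\operatorname{poly}(n)$ denote a constant and a polynomial that may change from line to line. Asymptotic notation refers to $n\to\infty$.

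## 2. System Model

### 2.1. Dynamic Plant Model

Fix $d\in(0,1]$ and a node set $\mathcal V=\{1,\dots,M\}$ with $M\ge2$. The state $\mathbf x(k)\in\mathbb R^N$ and the measurements satisfy
$$\mathbf x(k+1)=\hat{\mathbf A}\mathbf x(k)+d^{k+1}\mathbf w(k),\qquad \mathbf y_i(k)=\mathbf C_i\mathbf x(k)+d^k\mathbf v_i(k).\tag{1}$$
The initial state is Gaussian with positive definite covariance. The sequences $\mathbf w$ and $\mathbf v_i$ are i.i.d. zero-mean Gaussian, with covariances that may be zero. All these variables are independent.

The case $d=1$ is a plant with persistent noise. Zero noise with $d<1$ is the prescribed-rate problem. We do not assume that $\hat{\mathbf A}$ is stable. We do not study the speed of approach to a nonzero steady-state MSE.

### 2.2. Wireless Communication Model

The nodes form a connected undirected graph with neighbor sets $\mathcal N_i$. Each sampling period has $T$ slots. In slot $t$, node $j$ sends $\mathbf X_j(t)\in\mathbb R^{N_t\times L}$, and node $i$ receives
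$$\mathbf R_i(t)=\sqrt\rho\sum_{j\in\mathcal N_i}\mathbf H_{ij}(t)\mathbf X_j(t)+\boldsymbol\Xi_i(t)\in\mathbb R^{N_r\times L}.\tag{2}$$

**Assumption 1 (Fading and Noise).** All entries of all matrices $\mathbf H_{ij}(t)$ and $\boldsymbol\Xi_i(t)$ are independent $\mathcal N(0,1)$ variables, independent of the plant. No node is given their values.

The model of Yu et al. (2026) has $N_t=N$, $L=N+1$, and $\mathbf X_j=[\mathbf X_p\ \ \mathbf z_j]$, with a common pilot $\mathbf X_p$ and a data vector $\mathbf z_j$. Here $N_t,L\ge1$ are arbitrary and the whole input is designed. Pilots may therefore be adapted or switched off.

### 2.3. Local Information and State Estimation

An *estimator* consists of a finite $T$ and measurable rules for the inputs and estimates. In period $k$, an input of node $i$ depends on $\mathbf y_i(0),\dots,\mathbf y_i(k)$, its earlier receptions, and a shared random variable $\Theta$. The variable $\Theta$ is independent of the plant and channels. The estimate $\hat{\mathbf x}_i(k)$ uses the information available at the start of period $k$.

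The estimator is *scheduled* if a fixed timetable allows at most one neighbor of each node to transmit in each slot.

**Definition 1 (Feasible Budgets).** Let $p>0$. Finite budgets $(E_j)_{j\in\mathcal V}$ are *$p$-feasible* if some estimator satisfies, for all $i$ and $j$,
$$\sup_k d^{-pk}\,\mathbb E|\hat{\mathbf x}_i(k)-\mathbf x(k)|^p<\infty,\qquad \limsup_{n\to\infty}\frac1n\sum_{t<nT}\mathbb E\|\mathbf X_j(t)\|_{\mathrm F}^2\le E_j.\tag{3}$$

The MSE criterion is $p=2$. We express budgets in nats per sample as
$$g_j\triangleq\tfrac12\rho N_rE_j.$$
Dividing (1) by $d^k$ replaces $\hat{\mathbf A}$ by $\mathbf A\triangleq\hat{\mathbf A}/d$ and $d$ by one. We use this normalization from now on.

### 2.4. Distributed Sensing Model

Let $\mathbf O_i=\operatorname{col}_{t=0}^{N-1}(\mathbf C_i\mathbf A^t)$ and $\mathbf O=\operatorname{col}_i\mathbf O_i$.

**Assumption 2 (Global Observability).** The matrix $\mathbf O$ has a left inverse $\mathbf O^+$.

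Assumptions 1 and 2 hold throughout. For a nonempty proper set $S\subset\mathcal V$, the unobservable subspace $\mathcal U_S=\ker\mathbf O_S$ is $\mathbf A$-invariant. Define
$$h(S)=\sum_\lambda\log^+|\lambda|,\qquad a(S)=\max_\lambda\log^+|\lambda|,$$
where $\lambda$ runs over the eigenvalues of $\mathbf A|_{\mathcal U_S}$ with multiplicity. Both are zero if $\mathcal U_S=\{0\}$, and both are nonincreasing in $S$. The *surplus* of $S$ is
$$\sigma(S)\triangleq\sum_{i\in S}\ \sum_{j\in\mathcal N_i\setminus S}g_j-h(S).$$

For a partition $\pi$ of $\mathcal V$ into at least two parts, put $a(\pi)=\max_{S\in\pi}a(S)$. Let $\partial S$ be the set of nodes outside $S$ that have a neighbor in $S$. Our results concern the edge-cut, partition, and vertex-cut conditions
$$\sigma(S)\ge0,\tag{4}$$
$$\sum_{S\in\pi}\sigma(S)\ge p\,a(\pi),\tag{5}$$
$$\sum_{j\in\partial S}g_j>h(S).\tag{6}$$

Two corollaries use more structure. List the performance-limiting eigenvalues of $\mathbf A$, those with $|\lambda_l|>1$, with multiplicity. The sensing is *modal* if there are nonempty *source sets* $\mathcal V_l$ such that, for every $S$, the performance-limiting eigenvalues of $\mathbf A|_{\mathcal U_S}$ are exactly the $\lambda_l$ with $\mathcal V_l\cap S=\varnothing$. This holds when the $\lambda_l$ are simple. It also holds under the Jordan-chain sensing assumptions of Yu et al. (2026). We write $h=\sum_l\log|\lambda_l|$ and $a=\max_l\log|\lambda_l|$.

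## 3. Distributed State Estimation without CSI

The estimator works in blocks of $n\ge N$ samples. In each block, the nodes try to learn one another's quantized measurements. Each node selects its codebook according to what it believes about the past. Neighbors with different beliefs then tend to reject each other's signals, which triggers a repair.

All codewords and hash values are independent uniform draws contained in $\Theta$. One node transmits at a time, using one entry of its input matrix.

### 3.1. Local Prediction

For $b\ge0$, node $i$ forms the integer vector
$$\mathbf q_i(b)=\big\lfloor\operatorname{col}_{t=0}^{N-1}\mathbf y_i(bn+t)\big\rfloor.$$
Set $\mathbf q=\operatorname{col}_i\mathbf q_i$, $\mathbf q(-1)=\mathbf0$, and
$$\mathbf F=\mathbf O\mathbf A^n\mathbf O^+,\qquad \boldsymbol\omega(b)=\mathbf q(b)-\mathbf F\mathbf q(b-1).$$

**Lemma 1 (Candidate Sets).** There are sets $\mathcal D_n$ of radius $e^{O(n)}$ with the following properties.

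(i) Uniformly in $b$, $\mathbb P(\boldsymbol\omega(b)\in\mathcal D_n)\to1$, and each fixed moment of $|\boldsymbol\omega(b)|$ is at most $e^{O(n)}$.

(ii) Any translate of $\mathcal D_n$ contains at most $\operatorname{poly}(n)e^{nh(S)}$ integer vectors with prescribed $S$-blocks.

(iii) For all $\mathbf z$, $\ |\mathbf F\mathbf z|\le\operatorname{poly}(n)e^{na(S)}|\mathbf z|+e^{O(n)}|(\mathbf F\mathbf z)_S|$.

*Proof.* See Appendix A.

Step $b$ runs during periods $(b+1)n,\dots,(b+2)n-1$. At its start, node $i$ holds:

- an integer *belief* $\boldsymbol\beta_i$ about $\mathbf q(b-1)$;
- a *key* $\zeta_i$, which is a finite string of beliefs ending in $\boldsymbol\beta_i$;
- an integer *level* $\ell_i\ge0$.

Nodes with equal keys form a *camp*. The network is *synchronized* if there is one camp, its belief is correct, and all levels are zero. It starts synchronized, with $\boldsymbol\beta_i=\mathbf0$ and $\zeta_i=(\mathbf0)$.

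### 3.2. Information Exchange

A *word* of weight $m$ selects one slot in each of $m$ frames of $J$ slots. It is sent by placing a pulse of energy $E_0$ in each selected slot. Given $\delta\in(0,1/6)$ and a cap $\Lambda$, a receiver *accepts* a word if
$$\sum_{t\text{ selected}}\min\{\|\mathbf r(t)\|_2^2,\ \Lambda\rho E_0\}\ge(1-\delta)N_r\rho E_0m,\tag{7}$$
where $\mathbf r(t)$ is the received column used for pulses. Two words are *close* if they agree in more than $\delta N_rm/\Lambda$ frames.

**Lemma 2 (Pulse Code).** There are $E_0,\Lambda,c_0>0$ such that, for each $\Gamma>0$ and all sufficiently large $J$, the following hold for every $m$.

(i) The transmitted word is accepted with probability at least $1-e^{-c_0m}$.

(ii) Two independent uniform words are close with probability at most $e^{-\Gamma m}$.

(iii) If an accepted word is not close to the transmitted one, the receiver noise in its slots has energy at least $(1-2\delta)N_r\rho E_0m$. For any fixed word, this noise event has probability at most $\exp\{-(1-4\delta)\rho N_rE_0m/2\}$.

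*Proof.* See Appendix B.

The exchange has $\tau_0$ rounds. The *view* of node $j$ consists of $\mathbf q_j(b)$ and the packets it has decoded in completed rounds. In round $\tau$, it applies a fresh hash function to its view and obtains one of
$$\big\lceil\exp\{(1-6\delta)ng_j/\tau_0\}\big\rceil$$
packets. It sends the word indexed by $(b,\tau,j,\zeta_j,\text{packet})$, which has weight
$$m_j=\big\lfloor(1-\delta)nE_j/(\tau_0E_0)\big\rfloor.$$

Each neighbor $i$ tests the words indexed by $(b,\tau,j,\zeta_i,\cdot)$, using its *own* key. If exactly one is accepted, it decodes that packet. Otherwise it records a fault and uses a default packet.

After the last round, node $i$ considers each integer vector $\mathbf u\in\mathbf F\boldsymbol\beta_i+\mathcal D_n$ and simulates an error-free exchange with data $\mathbf u$. It *passes* if $\ell_i=0$, it recorded no fault, and exactly one candidate reproduces its view. That candidate is denoted by $\mathbf u_i$.

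### 3.3. Alarm, Repair, and Posterior Estimation

Node $i$ sets $\alpha_i=0$ if it passes and $\alpha_i=\ell_i+1$ otherwise. Every $\alpha_i$ is relayed to all nodes along a spanning tree. A node that passes and decodes only zeros sets $\boldsymbol\beta_i\leftarrow\mathbf u_i$ and appends $\mathbf u_i$ to its key.

Every other node runs the repair stage. Let $Z\ge2$ be an integer and put $s_i=Z^{\max\{\ell_i-1,0\}}$, which is determined by $\alpha_i$. For each pair $(i,j)$, a hash of $\lfloor\mathbf q_j(b)/s_i\rfloor$ is relayed from $j$ to $i$. Node $i$ looks for matching integer vectors within distance $Z^2$ of $\lfloor(\mathbf F\boldsymbol\beta_i)_j/s_i\rfloor$. It then sets
$$(\boldsymbol\beta_i,\ell_i)\leftarrow\begin{cases}\big(s_i\operatorname{col}_j\mathbf z_j,\ \max\{\ell_i-1,0\}\big)&\text{if each }j\text{ has a unique match }\mathbf z_j,\\[2pt] \big(\lfloor\mathbf F\boldsymbol\beta_i\rfloor,\ \ell_i+1\big)&\text{otherwise,}\end{cases}\tag{8}$$
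and resets its key to $(\boldsymbol\beta_i)$. Alarm and repair transmissions do not use keys.

The belief after step $b$ gives the estimates
$$\hat{\mathbf x}_i(k)=\mathbf A^{k-bn}\mathbf O^+\boldsymbol\beta_i,\qquad (b+2)n\le k<(b+3)n.\tag{9}$$
The estimates for $k<2n$ are zero.

> **Algorithm 1 (Step $b$ at Node $i$).**
> 1. Form $\mathbf q_i(b)$ and run the $\tau_0$ exchange rounds.
> 2. Search $\mathbf F\boldsymbol\beta_i+\mathcal D_n$, set $\alpha_i$, and relay the alarms.
> 3. If all alarms are zero, adopt $\mathbf u_i$ and extend the key. Otherwise run the repair (8) and reset the key.
> 4. Output (9).

A *glitch* occurs if an alarm or repair message is decoded incorrectly, or if a wrong vector in a search window has the hash of the true vector.

**Lemma 3 (Alarm and Repair Traffic).** Suppose $Z\le e^{O(n)}$, and fix $K>0$. The alarm and repair stages can be implemented in $O(n)$ slots so that, given the plant trajectory and everything preceding them:

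(i) a glitch has probability at most $e^{-Kn}$;

(ii) the alarm stage has expected energy at most $O(n)\sum_i(4^{\alpha_i}-1)+o(n)$;

(iii) a node spends $O(n)$ energy on the repair stage if it runs that stage, and none otherwise.

*Proof.* See Appendix B.

## 4. Error-Moment Analysis

Suppose that all $g_j>0$, that (6) holds for all $S$, and that (5) holds strictly for all $\pi$. Choose $\eta\in(0,p]$, $\delta$, and $\gamma>0$ so small that, with $\bar p=p+\eta$,
$$(1-6\delta)\sum_{j\in\partial S}g_j\ge h(S)+\gamma,\tag{10}$$
$$\sum_{S\in\pi}\Big[(1-5\delta)\sum_{i\in S}\sum_{j\in\mathcal N_i\setminus S}g_j-h(S)\Big]\ge\bar p\,a(\pi)+2\gamma\tag{11}$$
for all $S$ and $\pi$. The vertex cuts keep a synchronized network synchronized. The surpluses bound the probability that a disagreement goes unnoticed.

**Lemma 4 (Exchange and Hidden Disagreement).** For suitable $\tau_0$ and $J$, the following hold for large $n$, uniformly in the plant trajectory and the earlier steps.

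(i) If the network is synchronized and $\boldsymbol\omega(b)\in\mathcal D_n$, then with probability $1-o(1)$ every node passes with $\mathbf u_i=\mathbf q(b)$.

(ii) Suppose the camps form a partition $\pi$ with at least two parts. The probability that all nodes pass, with $\mathbf u_i$ constant on each camp, is at most $\exp\{-n(\bar p\,a(\pi)+\gamma)\}$.

*Proof.* See Appendix C.

While the partition $\pi$ persists, the error grows by at most about $e^{na(\pi)}$ per step. Part (ii) compensates for this growth in the $\bar p$th moment.

**Theorem 1 (Sufficient Energy).** Suppose that all $g_j>0$, that (6) holds for every nonempty proper $S$, and that (5) holds strictly for every partition into at least two parts. Then the budgets are $p$-feasible. They are attained by Algorithm 1, which is scheduled, with suitable finite $n$ and $T$.

*Proof.* See Appendix D.

**Remark 1 (Other Resources).** Theorem 1 controls expected average energy. The slot count, peak power, search complexity, and constant in the error bound can be large. The construction establishes a limit and is not proposed as a practical receiver.

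## 5. Minimum-Energy Analysis

### 5.1. A Converse for All Causal Estimators

Call a partition *simple* if each node has neighbors in at most one part other than its own. Every bipartition is simple.

**Theorem 2 (Necessary Energy).** If an estimator satisfies (3), then:

(i) condition (4) holds for every nonempty proper $S$;

(ii) condition (5) holds for every simple partition, and for every partition if the estimator is scheduled;

(iii) condition (5) holds for every partition after all $g_j$ are multiplied by $5/4$.

*Proof.* See Appendix E.

The proof gives each part of $\pi$ the receptions from a separate simulation of the network, with a plant that agrees with that part's measurements. Each part then sees exactly its usual statistics, so nothing warns it to spend more energy. The estimation error is nevertheless of order $e^{na(\pi)}$ at time $n$. In the cases of (ii), the relative entropy of this situation with respect to normal operation is at most $n\sum_S\sigma(S)+o(n)$.

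### 5.2. Exact Energy Regions

Let $\mathcal E_p$ be the closure of the set of $p$-feasible vectors $(g_j)$. Let $\mathcal E_p^{\rm s}$ be the corresponding set for scheduled estimators. Let $\mathcal P_p$ be the polyhedron of nonnegative vectors that satisfy (4) and (5) for all $S$ and $\pi$. The four corollaries below are proved in Appendix F.

**Corollary 1 (Trees with Arbitrary Sensing).** If the graph is a tree, then
$$\mathcal E_p^{\rm s}=\mathcal P_p\subseteq\mathcal E_p\subseteq\tfrac45\mathcal P_p.$$

On a tree, pilots, extra transmit antennas, and over-the-air aggregation can thus together save at most $0.97$ dB over Algorithm 1. In the next case they save nothing.

For an edge $\{i,j\}$ of a tree, let $S_{ji}$ be the component containing $i$ after the edge is removed. Put $h_{ji}=h(S_{ji})$ and $a_{ji}=a(S_{ji})$.

**Corollary 2 (Trees with Connected Source Sets).** Suppose the graph is a tree, the sensing is modal, and every $\mathcal V_l$ is connected. Then $\mathcal E_p$ consists exactly of the vectors that satisfy, for both orientations of every edge,
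$$g_j\ge h_{ji},\qquad g_i+g_j\ge h_{ij}+h_{ji}+p\max\{a_{ij},a_{ji}\}.\tag{12}$$
If every mode has a single source, the second inequality is $g_i+g_j\ge h+pa$.

**Corollary 3 (Equal Budgets on a General Graph).** Suppose the sensing is modal, $h>0$, and all modes have the same source set $\mathcal V_0\ne\mathcal V$. Over nonempty sets $S$ disjoint from $\mathcal V_0$, let $\kappa$ be the least number of edges leaving $S$, and let $\nu$ be the least value of $|\partial S|$. The infimum $E_\star$ of the $p$-feasible common budgets satisfies
$$\max\Big\{\frac{2h}{\kappa},\frac{h+pa}{\kappa}\Big\}\le\rho N_rE_\star\le\max\Big\{\frac{2h}{\nu},\frac{h+pa}{\kappa}\Big\}.$$
If $\nu=\kappa$, which holds on every tree, or if $\nu(h+pa)\ge2\kappa h$, then
$$E_\star=\frac{\max\{2h,\ h+pa\}}{\kappa\rho N_r}.\tag{13}$$

### 5.3. The Critical Error Moment

**Corollary 4 (Critical Moment).** Suppose $h(\{i\})>0$ for some node $i$. Then no finite budgets are $p$-feasible for every $p$. Suppose further that all $g_j>0$ and (6) holds for all $S$. On any connected graph, the supremum of the orders $p$ attainable by scheduled estimators is
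$$p_\star=\min_{\pi:\,a(\pi)>0}\frac{\sum_{S\in\pi}\sigma(S)}{a(\pi)}.$$
If a simple partition attains the minimum, $p_\star$ is also the supremum over all estimators.

**Remark 2 (Remaining Gaps).** On graphs with cycles, (6) can be stronger than (4), because (4) counts a transmitter once for each receiver. This is the gap between hypergraph and cut-set bounds that Fawaz and Médard (2010) meet for ordinary data transmission. We do not close it. We also do not determine the best constant in Theorem 2(iii).

## 6. Numerical Examples

These values are evaluations of the formulas for $p=2$. They do not come from simulation.

*One sensor and one remote node.* Node 1 observes a scalar plant with $|\lambda|>1$ and $d=1$, and node 2 observes nothing. Corollary 2 gives
$$g_1\ge\log|\lambda|,\qquad g_1+g_2\ge3\log|\lambda|.$$
The minimum total energy is three times the entropy bound. The extra energy can be supplied by either node, although node 2 has no measurement to report.

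*A prescribed decay rate.* Take a noise-free plant with $d=0.7$, simple eigenvalues $0.98$ and $0.95$, and all other eigenvalues of modulus below $d$. These values are modeled on the example of Yu et al. (2026). Then $h\approx0.642$ and $a\approx0.336$. On a tree with a common source set and a non-source leaf, $\kappa=1$. Equation (13) gives
$$E_\star\approx\frac{1.315}{\rho N_r},$$
whatever the number of nodes. Any larger budget allows MSE $O(0.7^{2k})$ at every node, and no smaller budget does.

## 7. Conclusion

Without noiseless feedback, a network must spend energy both to deliver information and to expose disagreements. The partition inequalities (5) quantify the second cost. Together with cut conditions, they give the exact energy region on trees under scheduled access, and for all estimators on trees with connected modal source sets. On general graphs, they give the exact critical moment for scheduled estimators whenever the vertex cuts carry the unobservable entropy. Closing the gaps in Remark 2, removing shared randomness, and treating a fixed slot count remain open.

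## Appendix A. Proof of Lemma 1

Write $\mathbb R^N=\mathcal X_{\rm u}\oplus\mathcal X_{\rm s}$, where the summands are the spectral subspaces of $\mathbf A$ for $|\lambda|>1$ and $|\lambda|\le1$. Let $\bar{\mathbf A}$ equal $\mathbf A$ on $\mathcal X_{\rm u}$ and the identity on $\mathcal X_{\rm s}$. Then $\|\bar{\mathbf A}^{-n}\|\le C$, and $\|\bar{\mathbf A}^{-n}\mathbf A^t\|\le Cn^N$ for $0\le t\le n$. Define
$$\mathcal D_n=\{\mathbf O\bar{\mathbf A}^n\mathbf z+\mathbf r:\ |\mathbf z|\le n^{N+3},\ |\mathbf r|\le n\}.$$

(i) We have $\mathbf q(b)=\mathbf O\mathbf x(bn)+\boldsymbol\epsilon(b)$, where each moment of $\boldsymbol\epsilon(b)$ is bounded uniformly in $b$ and $n$. For $b\ge1$,
$$\boldsymbol\omega(b)=\mathbf O\Big[\sum_{t=0}^{n-1}\mathbf A^t\mathbf w(bn-1-t)-\mathbf A^n\mathbf O^+\boldsymbol\epsilon(b-1)\Big]+\boldsymbol\epsilon(b).$$
Also, $\boldsymbol\omega(0)=\mathbf O\mathbf x(0)+\boldsymbol\epsilon(0)$. This gives the moment bounds. With probability $1-o(1)$, all random vectors in the relevant expression have norm at most $n$. In that case $\boldsymbol\omega(b)\in\mathcal D_n$ for large $n$.

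(ii) Fix one of the vectors to be counted. Any other differs from it by $\mathbf O\bar{\mathbf A}^n\mathbf z+\mathbf r$, where $|\mathbf z|\le2n^{N+3}$, $|\mathbf r|\le2n$, and $|\mathbf O_S\bar{\mathbf A}^n\mathbf z|\le2n$. Hence $\bar{\mathbf A}^n\mathbf z$ is within $Cn$ of some $\mathbf u\in\mathcal U_S$, and $|\bar{\mathbf A}^{-n}\mathbf u|\le\operatorname{poly}(n)$.

The invariant subspace $\mathcal U_S$ splits along $\mathcal X_{\rm u}\oplus\mathcal X_{\rm s}$. It is therefore $\bar{\mathbf A}$-invariant, with $|\det\bar{\mathbf A}|_{\mathcal U_S}|=e^{h(S)}$. Thus $\mathbf u$ lies in the image under $\bar{\mathbf A}^n$ of a ball in $\mathcal U_S$ of polynomial radius. Since $\bar{\mathbf A}^{-n}$ is bounded, the unit neighborhood of this image in $\mathcal U_S$ lies in a set of the same form. A volume comparison covers the image by $\operatorname{poly}(n)e^{nh(S)}$ unit balls. Each ball accounts for at most $\operatorname{poly}(n)$ integer vectors.

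(iii) Put $\mathbf u=\mathbf O^+\mathbf z$ and $\mathcal Y=\mathcal U_S+\mathcal X_{\rm s}$. Write $\mathbf u=\mathbf u'+\mathbf u''$ with $\mathbf u'\in\mathcal Y$ and $\mathbf u''\perp\mathcal Y$. The map induced by $\mathbf A$ on $\mathbb R^N/\mathcal Y$ has all eigenvalues outside the closed unit disk, so its inverse powers are bounded. Therefore
$$|\mathbf u''|\le C\operatorname{dist}(\mathbf A^n\mathbf u,\mathcal Y)\le C|\mathbf O_S\mathbf A^n\mathbf u|=C|(\mathbf F\mathbf z)_S|.$$
Moreover, $\|\mathbf A^n|_{\mathcal Y}\|\le\operatorname{poly}(n)e^{na(S)}$ and $|\mathbf u'|\le C|\mathbf z|$. Substitution into $\mathbf F\mathbf z=\mathbf O\mathbf A^n(\mathbf u'+\mathbf u'')$ proves the claim. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Lemma 2.** Choose $\Lambda$ with $\mathbb E\min\{\chi^2_{N_r},\Lambda\}>(1-\delta)N_r$. Choose $E_0$ with $\delta\rho E_0\ge\log(1/\delta)$.

The received energies of transmitted pulses are independent copies of $(1+\rho E_0)\chi^2_{N_r}$. Hoeffding's inequality gives (i). Two uniform words are close with probability at most $2^mJ^{-\delta N_rm/\Lambda}$, which gives (ii).

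For a word that is not close to the transmitted one, the common slots contribute at most $\delta N_r\rho E_0m$ to (7). Its other slots contain only noise. This proves the first claim in (iii). Since $\mathbb E\exp\{(1-\delta)\chi^2_{N_rm}/2\}=\delta^{-N_rm/2}$, the noise event has probability at most
$$\delta^{-N_rm/2}e^{-(1-\delta)(1-2\delta)\rho N_rE_0m/2}\le e^{-(1-4\delta)\rho N_rE_0m/2}.\qquad∎$$

**Lemma 3.** The number of hops in both stages depends only on $M$.

To send an integer $\alpha$ over one hop, use $C_1n$ slots, each with energy $(4^\alpha-1)/\rho$. The received samples are i.i.d. $\mathcal N(0,4^\alpha)$. Their mean square is $4^\alpha\chi$, where $\chi$ is an average of $N_rC_1n$ squared standard normals.

The receiver outputs the nonnegative integer $\hat\alpha$ nearest to $\log_4(4^\alpha\chi)$. An error requires $\chi\notin(1/2,2)$. The exponent of this event can be made arbitrarily large through $C_1$. Furthermore,
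$$\mathbb E[4^{\hat\alpha}-1]\le4^\alpha-1+2\cdot4^\alpha\,\mathbb E[\chi\mathbf 1\{\chi\ge2\}]=(1+o(1))(4^\alpha-1)+o(1).$$
Iterating over the hops proves (ii).

For repair, use hashes with $\lceil e^{K'n}\rceil$ values. The search windows contain $e^{O(n)}$ vectors, so a large $K'$ gives any desired collision exponent. Send each hash over each hop with a fresh pulse code of weight $C_2n$. By Lemma 2 and a union bound, a large $C_2$ gives any desired decoding exponent. This proves (i) and (iii). ∎

## Appendix C. Proof of Lemma 4

Choose $\tau_0$ so that $(1-M/\tau_0)(h(S)+\gamma)\ge h(S)+\gamma/2$ for all $S$. Then choose $J$ so that, for every $j$ and large $n$, two independent words of weight $m_j$ are close with probability at most $\exp(-nM\sum_ig_i)$. For weight $m_j$, the noise event in Lemma 2(iii) has probability at most
$$C\exp\{-(1-5\delta)ng_j/\tau_0\}.\tag{14}$$

(i) All keys agree. Lemma 2, (14), and a union bound over packets show that every packet is decoded correctly with probability $1-o(1)$. In that case the candidate $\mathbf q=\mathbf q(b)$ reproduces every view.

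Fix another candidate $\mathbf u$ and compare the error-free exchanges with data $\mathbf u$ and $\mathbf q$. Let $S_\tau$ be the set of nodes whose two views agree after round $\tau$. Then
$$\mathcal V\ne S_0\supseteq S_1\supseteq\dots\supseteq S_{\tau_0},$$
where $S_0$ is the set of nodes whose blocks of $\mathbf u$ and $\mathbf q$ agree.

Suppose $S_\tau=S_{\tau-1}=S\ne\varnothing$. Then every $j\in\partial S$ hashed two different views to the same packet in round $\tau$. Given the earlier rounds, (10) and $h(S)\ge h(S_0)$ bound the probability of this by $\exp\{-n(h(S_0)+\gamma)/\tau_0\}$.

If $S_{\tau_0}\ne\varnothing$, this happens in at least $\tau_0-M$ rounds. Hence
$$\mathbb P(S_{\tau_0}\ne\varnothing)\le2^{\tau_0}e^{-n(h(S_0)+\gamma/2)}.$$
By Lemma 1(ii), at most $\operatorname{poly}(n)e^{nh(S_0)}$ candidates have a given nonempty $S_0$. A union bound shows that, with probability $1-o(1)$, no other candidate reproduces any node's view.

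(ii) Nodes in a camp $S$ have a common belief, and hence a common candidate set. If they all pass with the same vector $\mathbf u^S$, its $S$-blocks equal $\mathbf q_S(b)$. The number of possible families $(\mathbf u^S)_{S\in\pi}$ is therefore at most
$$\operatorname{poly}(n)\exp\Big\{n\sum_{S\in\pi}h(S)\Big\}.\tag{15}$$

Fix a family and condition on the hash functions. Let $\mathbf c^S_{\tau j}$ be the word that node $j$ would send in round $\tau$ of an error-free exchange with data $\mathbf u^S$ and the key of $S$.

Suppose all nodes pass with this family. A node $j$ in camp $S'$ then has the simulated view for $\mathbf u^{S'}$, so it actually sent $\mathbf c^{S'}_{\tau j}$. A neighbor $i$ in another camp $S$ accepted $\mathbf c^S_{\tau j}$. These two words are independent, because their keys differ.

The probability that any such pair is close is at most $C\exp(-nM\sum_ig_i)$. If no pair is close, the noise event of Lemma 2(iii) occurs for every round and every ordered pair of neighbors in different camps. Given the codebooks, these events concern fixed and disjoint noise variables, so they are independent. By (14), the total probability for the family is at most
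$$C\exp\Big\{-(1-5\delta)n\sum_{S\in\pi}\sum_{i\in S}\sum_{j\in\mathcal N_i\setminus S}g_j\Big\}.$$
Multiply by (15) and apply (11). ∎

## Appendix D. Proof of Theorem 1

### D.1. One-Step Bounds

At the start of step $b$, put $D_i=|\boldsymbol\beta_i-\mathbf q(b-1)|$ and
$$\phi_i=Z^{p\ell_i}+D_i^{\bar p}Z^{-\eta\ell_i},\qquad \phi=\max_i\phi_i,\qquad \psi=1+|\boldsymbol\omega(b)|^{\bar p}.$$
Considering the cases $D_i\le Z^{\ell_i}$ and $D_i>Z^{\ell_i}$ shows that $D_i^p\le\phi_i$. Let $\pi$ be the partition into camps. Primes denote values after the step.

A step without a glitch has one of three types:

- *Split:* all nodes pass, and $\mathbf u_i$ is not constant on some camp.
- *Hold:* all nodes pass, and $\mathbf u_i$ is constant on each camp.
- *Repair:* some node does not pass, so all nodes run (8).

Appending one entry to each key cannot merge camps. A split therefore increases $|\pi|$, and a hold preserves $\pi$. A hold with one camp ends synchronized, with $\phi'=1$, because the common vector agrees with $\mathbf q(b)$ in every block.

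We claim that there is $G=e^{cn}$, with $c>0$ independent of $Z$ and $K$, such that for large $n$
$$\phi'\le\begin{cases}G(\phi+\psi)&\text{in a split},\\ \operatorname{poly}(n)e^{n\bar pa(\pi)}\phi+G\psi&\text{in a hold with }|\pi|\ge2,\\ GZ^{-\eta}\phi+G\psi&\text{in a repair},\\ GZ^{3\bar p}(\phi+\psi)&\text{in any step}.\end{cases}\tag{16}$$
By Lemma 1(i), we may enlarge $c$ so that $\mathbb E\psi\le G$, and $\psi\le G$ whenever $\boldsymbol\omega(b)\in\mathcal D_n$.

In a split or hold, all levels are zero before and after the step, and
$$\mathbf u_i-\mathbf q(b)=\mathbf F(\boldsymbol\beta_i-\mathbf q(b-1))+(\mathbf u_i-\mathbf F\boldsymbol\beta_i)-\boldsymbol\omega(b).\tag{17}$$
The middle term lies in $\mathcal D_n$, which proves the first line of (16).

In a hold, the left side of (17) has zero $S$-blocks, where $S$ is the camp of $i$. The $S$-blocks of the first term on the right are thus bounded by $e^{O(n)}+|\boldsymbol\omega(b)|$. Lemma 1(iii) gives the second line.

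In a repair, only a true vector can match a hash. If node $i$ finds all its matches, then $D_i'<s_i=Z^{\ell_i'}$, and so
$$\phi_i'\le2Z^{p\ell_i'}\le2Z^{-p}\phi_i+2.$$
Otherwise some true vector lies outside its window. Then $|\mathbf q(b)-\mathbf F\boldsymbol\beta_i|>s_iZ^2\ge Z^{\ell_i+1}$, and the integer $D_i'$ is at least $Z^{\ell_i+1}$. Hence
$$\phi_i'\le2(D_i')^{\bar p}Z^{-\eta(\ell_i+1)},\qquad D_i'\le\|\mathbf F\|D_i+|\boldsymbol\omega(b)|+1.$$
Both cases give the third line.

In any step, including one with a glitch, $|\ell_i'-\ell_i|\le1$ and
$$D_i'\le\|\mathbf F\|D_i+|\boldsymbol\omega(b)|+e^{O(n)}+2Z^{\ell_i+2}.$$
This gives the fourth line.

### D.2. Bounded Moments

Choose $Z=\lceil(8G)^{(M+1)/\eta}\rceil$. Then choose $K$ in Lemma 3 so that a glitch has probability at most $(8G)^{-M}Z^{-3\bar p}$. All stages together use $O(n)$ slots, so a finite $T$ suffices.

Define
$$\Phi=(8G)^{M-|\pi|}\phi.$$
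Condition on the plant trajectory and the earlier steps. Each of the four outcomes contributes at most $[\Phi+(8G)^M\psi]/8$ to the expectation of $\Phi'$:

- For a split, the increase of $|\pi|$ offsets the factor $G$.
- For a hold with several camps, Lemma 4(ii) offsets the growth in (16). With one camp, $\phi'=1$.
- For a repair, the choice of $Z$ offsets any decrease of $|\pi|$.
- For a glitch, its probability offsets the last line of (16).

Consequently, $\mathbb E\Phi'\le\frac12\mathbb E\Phi+\frac12(8G)^MG$. Initially $\Phi=(8G)^{M-1}$. At every step, therefore,
$$\mathbb E\phi\le\mathbb E\Phi\le(8G)^MG\le Z^\eta.\tag{18}$$

For fixed $n$, this bounds $\mathbb ED_i^p$ uniformly in $b$. The error in (9) is a linear function, with bounded coefficients, of $\boldsymbol\beta_i-\mathbf q(b)$, $\boldsymbol\epsilon(b)$, and at most $3n$ process-noise vectors. Its $p$th moment is thus bounded uniformly in $k$.

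### D.3. Average Energy

We first show that, uniformly in $b$, all nodes pass in step $b$ with probability $1-o(1)$. Consider step $b$ and the $M+5$ preceding steps, or all preceding steps if there are fewer. By (18) and Lemmas 1, 3, and 4, the following hold together with probability $1-o(1)$:

- At the start of this window, $\phi\le Z^{2\eta}$.
- Every $\boldsymbol\omega$ in the window lies in $\mathcal D_n$.
- There is no glitch and no hold with several camps.
- Every step that starts synchronized is a hold.

On this event, synchronization persists once reached. It holds from the outset if the window starts at step zero.

Otherwise, at most $M-1$ splits occur before the first hold or repair. A hold synchronizes the network. At the first repair, (16) gives $\phi\le(2G)^MZ^{2\eta}\le Z^{3\eta}$. Repairs continue while any level is positive, and each gives
$$\phi'\le Z^{-\eta/2}\phi+G^2.$$
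Six consecutive repairs would give $\phi\le1+2G^2<Z^p$, which forces all levels to be zero.

A repair that ends with all levels zero has used $s_i=1$ and found all matches at every node. It therefore synchronizes the network. The network is thus synchronized before step $b$, and all nodes pass.

Next, (18) gives $\mathbb P(\ell_i\ge l)\le Z^{-p(l-1)}$. Hence
$$\mathbb E[4^{\alpha_i}-1]\le16\,\mathbb P(\alpha_i>0)+\sum_{l\ge2}4^{l+1}Z^{-p(l-1)}=o(1).$$
A node runs the repair stage only if some node does not pass or a glitch occurs. By Lemma 3, alarms and repairs therefore have expected energy $o(n)$ per step, uniformly in $b$.

The exchange costs node $j$ at most $(1-\delta)nE_j$. For a sufficiently large fixed $n$, its total expected energy per step is at most $nE_j$. ∎

## Appendix E. Proof of Theorem 2

### E.1. A Gaussian Divergence Bound

Given the inputs, the rows of $\mathbf R_i(t)$ are independent $\mathcal N(\mathbf0,\boldsymbol\Sigma_{it})$ vectors, where
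$$\boldsymbol\Sigma_{it}=\mathbf I+\rho\sum_{j\in\mathcal N_i}\mathbf X_j(t)^\top\mathbf X_j(t).$$
Write $\mathsf H(\boldsymbol\Sigma)$ and $\mathsf D(\boldsymbol\Sigma\|\boldsymbol\Sigma')$ for the entropy and divergence of such matrix laws.

Let $\mathbf B_0,\mathbf B,\mathbf B'\succeq\mathbf0$. Adding independent Gaussian noise cannot increase divergence, and $\operatorname{tr}((\mathbf I+\mathbf B')^{-1}\mathbf B)\le\operatorname{tr}\mathbf B$. The Gaussian divergence formula therefore gives
$$\begin{aligned}&\mathsf D(\mathbf I+\mathbf B_0+\mathbf B\,\|\,\mathbf I+\mathbf B_0+\mathbf B')\\&\quad\le\frac{N_r}2\Big[\operatorname{tr}\mathbf B-\log\det(\mathbf I+\mathbf B)+\log\det(\mathbf I+\mathbf B')-\operatorname{tr}\big((\mathbf I+\mathbf B')^{-1}\mathbf B'\big)\Big].\end{aligned}\tag{19}$$

For integrable random matrices, the expectation of (19) is at most $\frac{N_r}2\mathbb E\operatorname{tr}\mathbf B$ in two cases: when $\mathbf B'=\mathbf0$, and when $\mathbf B'$ has the same law as $\mathbf B$.

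If only $\mathbb E\operatorname{tr}\mathbf B'=\mathbb E\operatorname{tr}\mathbf B$, the expectation is at most $5/4$ times this value. Indeed, $\log(1+u)-u/(1+u)\le u/4$ for $u\ge0$, because the left side vanishes at zero and has derivative $u/(1+u)^2\le1/4$.

### E.2. Information Needed by a Node Set

Fix a horizon $n$. Let $\Omega$ collect the plant and measurement randomness up to time $n$. Let $Y_S$ be the measurements of $S$ up to time $n$, and let $R_S$ be its receptions before period $n$. Define
$$I_S=\mathsf H(R_S\mid Y_S,\Theta)-\sum_{t<nT}\sum_{i\in S}\mathbb E\,\mathsf H(\boldsymbol\Sigma_{it}).$$
These entropies are finite because of the receiver noise and the energy constraint. We claim that
$$I_S\ge nh(S)-O(1).\tag{20}$$

Let $\mathcal U=\mathcal U_S\cap\mathcal X_{\rm u}$. Since $\mathbf x(0)$ has positive definite covariance, we can write $\mathbf x(0)=\boldsymbol\xi+\mathbf x'$ with independent Gaussian summands, where $\boldsymbol\xi$ is nondegenerate on $\mathcal U$. Let $\Omega'$ consist of $\mathbf x'$ and the process and measurement noises. Then $Y_S$ is a function of $\Omega'$, so
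$$\mathsf H(R_S\mid Y_S,\Theta)\ge I(\boldsymbol\xi;R_S\mid\Omega',\Theta)+\mathsf H(R_S\mid\boldsymbol\xi,\Omega',\Theta).$$
Expand the last term over slots and condition each term on all earlier receptions in the network. This bounds it below by $\sum_t\sum_{i\in S}\mathbb E\,\mathsf H(\boldsymbol\Sigma_{it})$. Hence $I_S\ge I(\boldsymbol\xi;R_S\mid\Omega',\Theta)$, which proves (20) if $\mathcal U=\{0\}$.

Otherwise, take entropies on $\mathcal U$. We have $\mathsf H(\mathbf A^n\boldsymbol\xi)=\mathsf H(\boldsymbol\xi)+nh(S)$. For $i\in S$, the variables $(R_S,\Omega',\Theta)$ determine both $\hat{\mathbf x}_i(n)$ and $\mathbf x(n)-\mathbf A^n\boldsymbol\xi$. Thus $\mathsf H(\mathbf A^n\boldsymbol\xi\mid R_S,\Omega',\Theta)$ is at most the entropy of the estimation error projected onto $\mathcal U$. A bounded $p$th moment bounds this entropy above by a constant. This proves (20).

The inputs of the nodes in $S$ are determined by $Y_S$, $\Theta$, and their earlier receptions. Let $\boldsymbol\Sigma_{it}^{\rm in}$ be the covariance obtained by keeping only these inputs. Entropy is at most cross entropy, so
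$$I_S\le\sum_t\sum_{i\in S}\mathbb E\,\mathsf D(\boldsymbol\Sigma_{it}\|\boldsymbol\Sigma_{it}^{\rm in})\le n\sum_{i\in S}\sum_{j\in\mathcal N_i\setminus S}g_j+o(n).$$
The second inequality is (19) with $\mathbf B'=\mathbf0$. Together with (20), it proves part (i).

### E.3. A Separate Simulation for Each Part

Fix $\pi$, and let $S(j)$ be the part containing $j$. Let $\mathbb P$ be the true law of $(\Omega,\Theta,R_{\mathcal V})$. We construct a second law $\mathbb Q$.

Draw $(\Omega,\Theta)$ as under $\mathbb P$. For each $S\in\pi$, draw $\Omega^S$ from the conditional law of the plant randomness given the realized $Y_S$. Make these draws independently given $\Omega$, and independently of $\Theta$.

Run the *entire* network with $(\Omega^S,\Theta)$ and fresh fading and receiver noise. Call this run *world $S$*. Each world has law $\mathbb P$. Give the real nodes in $S$ their receptions from world $S$, and let $\mathbb Q$ be the resulting law of $(\Omega,\Theta,R_{\mathcal V})$.

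Given $(\Omega,\Theta)$, the receptions have $\mathbb Q$-density
$$\prod_{S\in\pi}f_S(R_S\mid Y_S,\Theta),$$
where $f_S$ is the true conditional density. Their $\mathbb P$-density is the product of the Gaussian channel densities, with inputs computed by the estimator's rules.

Under $\mathbb Q$, node $j$ has the same measurements and receptions as in world $S(j)$. Its computed input is therefore its input $\mathbf X_j^{S(j)}(t)$ in that world. For $i\in S$, put
$$\mathbf B_0=\rho\sum_{j\in\mathcal N_i\cap S}(\mathbf X_j^S)^\top\mathbf X_j^S,\qquad \mathbf B=\rho\sum_{j\in\mathcal N_i\setminus S}(\mathbf X_j^S)^\top\mathbf X_j^S,$$
$$\mathbf B'=\rho\sum_{j\in\mathcal N_i\setminus S}(\mathbf X_j^{S(j)})^\top\mathbf X_j^{S(j)},$$
with all inputs taken in slot $t$. Given the past of all worlds, the reception at $i$ has covariance $\mathbf I+\mathbf B_0+\mathbf B$. The $\mathbb P$-density evaluates it with covariance $\mathbf I+\mathbf B_0+\mathbf B'$.

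Take the expected log-likelihood ratio and use that each world has law $\mathbb P$. This gives the identity
$$\mathsf D(\mathbb Q\|\mathbb P)=\sum_{t,i}\mathbb E\,\mathsf D(\mathbf I+\mathbf B_0+\mathbf B\,\|\,\mathbf I+\mathbf B_0+\mathbf B')-\sum_{S\in\pi}I_S.$$

We always have $\mathbb E\operatorname{tr}\mathbf B'=\mathbb E\operatorname{tr}\mathbf B$. If $\pi$ is simple, all terms of $\mathbf B'$ come from one world, so $\mathbf B'$ has the law of $\mathbf B$. The same is true for a scheduled estimator, since only one prescribed term can be nonzero. Set $\theta=1$ in these cases and $\theta=5/4$ otherwise. Equations (19) and (20) give
$$\mathsf D(\mathbb Q\|\mathbb P)\le n\sum_{S\in\pi}\Big[\theta\sum_{i\in S}\sum_{j\in\mathcal N_i\setminus S}g_j-h(S)\Big]+o(n).\tag{21}$$

### E.4. The Error Event

If $a(\pi)=0$, parts (ii) and (iii) follow from (i). Otherwise choose $S\in\pi$ with $a(S)=a(\pi)$ and a node $i\in S$. Let $\mathbf x^S$ be the state in world $S$.

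In the construction above, $\hat{\mathbf x}_i(n)-\mathbf x^S(n)$ has a bounded $p$th moment. The difference $\mathbf x^S(n)-\mathbf x(n)$ is zero-mean Gaussian with covariance
$$2\operatorname{Cov}(\mathbf x(n)\mid Y_S)\succeq2\operatorname{Cov}(\mathbf A^n\boldsymbol\xi).$$
The largest eigenvalue of this matrix is at least a positive constant times $e^{2na(\pi)}$. Hence the event
$$\mathcal A_n=\{|\hat{\mathbf x}_i(n)-\mathbf x(n)|>e^{na(\pi)}/n\}$$
satisfies $\mathbb Q(\mathcal A_n)\to1$.

Markov's inequality and (3) give $\mathbb P(\mathcal A_n)\le Cn^pe^{-npa(\pi)}$. By data processing,
$$\mathsf D(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal A_n)\log\frac1{\mathbb P(\mathcal A_n)}-\log2\ge np\,a(\pi)-o(n).$$
Comparison with (21) proves (ii) and (iii). ∎

## Appendix F. Proofs of Corollaries 1–4

**Corollary 1.** Theorem 2 gives $\mathcal E_p^{\rm s}\subseteq\mathcal P_p$ and $\mathcal E_p\subseteq\frac45\mathcal P_p$.

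Take a point of $\mathcal P_p$ and add $\varepsilon>0$ to each coordinate. Since the graph is connected, (4) and (5) become strict. If $S$ is connected in the tree, each node of $\partial S$ has exactly one neighbor in $S$. Strict (4) is then (6).

A general $S$ has a component $S'$ with $\partial S'\subseteq\partial S$ and $h(S')\ge h(S)$, so (6) holds for $S$ as well. Apply Theorem 1 and let $\varepsilon\to0$. ∎

**Corollary 2.** Necessity follows from Theorem 2, applied to the two sides of each edge.

For sufficiency, let $S$ be connected. A connected source set disjoint from $S$ lies behind exactly one edge entering $S$. Therefore
$$\sigma(S)=\sum_{i\in S}\sum_{j\in\mathcal N_i\setminus S}(g_j-h_{ji}),$$
and $a(S)$ is the largest $a_{ji}$ over these edges. Thus (12) implies (4) for connected sets and (5) for partitions into connected sets.

The surplus of a disconnected set is at least the sum of the surpluses of its components. Its value of $a$ is at most that of each component. Hence (4) and (5) hold in general, and Corollary 1 applies.

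With a single source per mode, every mode is unobservable from exactly one side of each edge. This gives the last claim. ∎

**Corollary 3.** Write $g=\rho N_rE/2$. Apply Theorem 2 to a source-free set with $\kappa$ outgoing edges and to the bipartition it defines. This gives $\kappa g\ge h$ and $2\kappa g-h\ge pa$, which is the lower bound.

Conversely, suppose $\nu g>h$ and $2\kappa g-h>pa$. Then (6) holds for all $S$. Also $\kappa g>h$, because $\nu\le\kappa$.

Let $\pi$ have $r$ source-free parts. If $r=0$, then $a(\pi)=0$ and (5) is strict. If $r\ge1$, at least $\kappa$ edges enter each source-free part. At least $\kappa$ edges also lead from their union into the other parts. Thus
$$\sum_{S\in\pi}\sigma(S)\ge(r+1)\kappa g-rh\ge2\kappa g-h>pa.$$
Theorem 1 gives the upper bound.

Both $\kappa$ and $\nu$ are attained on connected sets. On a tree, the edge and vertex counts of a connected set agree, so $\kappa=\nu$. ∎

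**Corollary 4.** The bipartition into $\{i\}$ and its complement has $a(\pi)>0$. Theorem 2(ii) therefore bounds $p$ for any finite budgets.

Under (6), every surplus is positive. Condition (5) is then strict for all partitions when $p<p_\star$, and Theorem 1 applies. Theorem 2(ii) excludes $p>p_\star$ in both stated cases. ∎

## References

Ahlswede, R., Cai, N., Li, S.-Y.R., Yeung, R.W., 2000. Network information flow. *IEEE Trans. Inf. Theory* 46, 1204–1216.

Brockett, R.W., Liberzon, D., 2000. Quantized feedback stabilization of linear systems. *IEEE Trans. Autom. Control* 45, 1279–1289.

Csiszár, I., Narayan, P., 2004. Secrecy capacities for multiple terminals. *IEEE Trans. Inf. Theory* 50, 3047–3061.

Fawaz, N., Médard, M., 2010. On the non-coherent wideband multipath fading relay channel. arXiv:1002.3047.

Gattami, A., 2015. Optimal communication of states of dynamical systems over Gaussian channels with noisy feedback: The scalar case. arXiv:1506.00484.

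Han, B., Sabag, O., Kostina, V., Hassibi, B., 2023. Coded Kalman filtering over Gaussian channels with feedback. arXiv:2310.11747.

Jin, S., Li, J., Hara, S., Chen, W., 2026. Linear coding of LTI sources over vector Gaussian channels: A majorization approach. arXiv:2608.29511.

Kim, Y.-H., Lapidoth, A., Weissman, T., 2011. Error exponents for the Gaussian channel with active noisy feedback. *IEEE Trans. Inf. Theory* 57. arXiv:0909.4203.

Li, Z., Sun, M., Yu, X., Lei, M., Cai, S., 2026. Optimal MSE decay exponent for distributed state estimation over Gaussian networks at high SNR. arXiv:2612.14530.

Liu, Z., Conti, A., Mitter, S.K., Win, M.Z., 2023. Communication-efficient distributed learning over networks, Parts I and II. *IEEE J. Sel. Areas Commun.* 41.

Sahai, A., Mitter, S., 2006. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems. *IEEE Trans. Inf. Theory* 52, 3369–3395.

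Tyagi, H., Watanabe, S., 2015. Converses for secret key agreement and secure computing. *IEEE Trans. Inf. Theory* 61, 4809–4827.

Verdú, S., 1990. On channel capacity per unit cost. *IEEE Trans. Inf. Theory* 36, 1019–1030.

Yu, X., Wang, C., Zhao, M.-M., Liu, A., Cai, S., 2026. Distributed state estimation over wireless MIMO fading channels with imperfect CSI. arXiv:2611.01810.
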